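# The Sharp Exponent of the Trust-Region Duality Gap in Finite Markov Decision Processes with Nested Spectral Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper considers finite discounted Markov decision processes (MDPs) with stationary randomized policies, a nested spectral risk objective, and the average Kullback–Leibler (KL) constraint of trust region policy optimization. Ahmad, Ramzan, Omair and Habib asked whether strong duality holds under such a constraint. We show that it fails, and we determine how the worst-case duality gap decays with the radius $\delta$. Fix a discount factor $\gamma$ and a non-constant, piecewise Lipschitz risk-aversion function $\varphi$. Let $\theta=1-1/p$, where $p>1$ solves $\gamma\int_0^1\varphi^p=1$. The worst-case gap has order $\delta^\theta$ if $\varphi$ is continuous, and order $\delta^{\min(\theta,1/2)}$ if $\varphi$ has a jump. The bounds match up to constants depending on $\gamma$ and $\varphi$, except for a factor $\sqrt{\log(1/\delta)}$ when $\varphi$ jumps and $\theta=1/2$. The risk-neutral order is $\delta$, whereas $\theta\to0$ as $\gamma\to1$ under any risk aversion. For rational $\gamma$ and small rational $\delta$, approximating the optimal value within a small multiple of $\delta^\theta$ is NP-hard. Finally, evaluating the divergence under the nested risk measure reduces the gap to $O(\delta\log(1/\delta))$ for continuous $\varphi$.

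**Keywords:** duality gap; trust region; spectral risk; Markov risk; constrained reinforcement learning

**MSC:** 90C40; 90C46; 68Q17

## 1. Introduction

In high-stakes sequential decision-making, rare outcomes can matter more than typical ones. Nested risk measures [1] built from spectral risk measures [2] express this preference, and actor–critic methods are available for them [3,4]. Constraints are usually handled through a Lagrangian, which is exact for expectation-based MDPs [5,6]. Ahmad et al. [7] stated strong duality theorems for nested spectral objectives with cumulative and instantaneous constraints. They closed by asking about constraints that the learning algorithm itself imposes, naming the divergence constraint of trust region policy optimization (TRPO) [8]. We answer that question, without using the theorems of [7].

In the risk-neutral case, trust regions are justified by comparing the objective with a linear surrogate. The error was bounded through the maximum divergence in [8] and through the average divergence in [9], and Li et al. [10] obtained a bound linear in an averaged KL divergence. The risk-neutral upper bound below is of this known type and serves only as a baseline.

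For nested risk, the closest work we know is that of Huang et al. [11]. They showed that the objective is not gradient dominated, and exhibited a non-convex bandit problem for conditional value at risk (CVaR). Both [3] and [11] express the policy gradient through a reweighted state distribution. Examples of duality gaps are also known for robust constrained MDPs [12] and for peak-cost constraints [13]. To our knowledge, the dependence of the gap on the trust-region radius has not been determined for any risk-averse spectral measure.

### Research Contributions

TRPO weights each state by how often the current policy visits it, while a nested risk measure can give a rare state far more weight. We quantify this mismatch by one exponent $\theta$. For finite MDPs, stationary policies and piecewise Lipschitz risk-aversion functions, the contributions are as follows:

- To determine the exponent of the worst-case duality gap in all cases, and its order in all but one critical case (Theorem 1).
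- To show that, under risk aversion, no polynomial-time method has worst-case error below order $\delta^\theta$ unless P = NP (Theorem 2).
- To give a convex, risk-weighted trust region whose gap bounds do not involve $\theta$ (Theorem 3).

The equation defining $\theta$ is the Cramér-type condition that governs tails of random products [14,15]. Our stopped-martingale argument is borrowed from that setting.

Section 2 fixes the notation. Section 3 states the main theorem and proves its upper bounds, and Section 4 proves its lower bounds. Section 5 considers other constraint-handling mechanisms. A numerical example, a discussion and conclusions follow in Sections 6–8.

## 2. Preliminaries

### 2.1. State, Action and Policy Spaces

The state and action sets are finite, the initial state is $s_0$, and $\gamma\in(0,1)$. We minimize costs $c(s,a)\in[0,1]$, which is equivalent to maximizing rewards. A policy $\pi$ assigns an action distribution $\pi_s$ to each state $s$. The current policy, at the center of the trust region, is $\mu$.

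### 2.2. Risk-Aversion Function

Throughout, $\varphi:[0,1]\to[0,\infty)$ is non-increasing, has integral one, and is Lipschitz on each of finitely many intervals partitioning $[0,1]$. We take it continuous at $0$ and $1$, so it is either Lipschitz or has an interior jump. Put $\Phi=\varphi(0)\ge1$ and $G(t)=\int_0^t\varphi$. With $X^\downarrow$ the decreasing rearrangement of $X$, the spectral risk measure is

$$\rho(X)=\int_0^1\varphi(t)X^\downarrow(t)\,dt,\qquad\text{and}\qquad \rho(X)=\int_0^\infty G(\Pr(X>x))\,dx\ \text{ for }X\ge0.\tag{1}$$

It is monotone, sublinear and translation equivariant, and $\rho\ge\mathbb E$. CVaR with tail mass $\alpha$ has $\varphi=\alpha^{-1}\mathbf 1_{[0,\alpha]}$. By (1), if $X,X'\in[0,1]$ have laws at total variation distance at most $\varepsilon$, then

$$|\rho(X)-\rho(X')|\le\Phi\varepsilon.\tag{2}$$

### 2.3. Objective and Constraint Functions

For a function $v$ on states, let $X_v=(1-\gamma)c(s,a)+\gamma v(s')$. Define $T_\pi v(s)=\rho(X_v)$, where $a\sim\pi_s$ and $s'$ is the next state. As in [7,11], the risk measure acts on the randomness of both the action and the transition. The contraction $T_\pi$ has a fixed point $v^\pi$ with values in $[0,1]$, and the objective is $J(\pi)=v^\pi(s_0)$.

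The TRPO constraint function, with $0\cdot\infty=0$, is

$$K(\pi)=\sum_s d(s)\,\mathrm{KL}(\mu_s\|\pi_s),\qquad d(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\mu(s_t=s).$$

### 2.4. Critical Exponent

If $\varphi\not\equiv1$, then $p\mapsto\int\varphi^p$ increases continuously from $1$ to $\infty$ on $[1,\infty)$. Define $p>1$ and $\theta\in(0,1)$ by

$$\gamma\int_0^1\varphi(t)^p\,dt=1,\qquad\theta=1-\frac1p.\tag{3}$$

Thus $\theta<1/2$ exactly when $\gamma\int\varphi^2>1$. For CVaR, $\theta=\log\gamma/\log(\alpha\gamma)$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\gamma$ and $\varphi$, never on the MDP.

### 2.5. Reference Equations

Let $\mathbb E_s f$ and $\rho_s(f)$ be the expectation and the risk of $f(s')$ after one step of $\mu$ from $s$. Define $Nf$ and $Rf$ as the unique solutions of

$$Nf(s)=(1-\gamma)f(s)+\gamma\,\mathbb E_s(Nf),\qquad Rf(s)=(1-\gamma)f(s)+\gamma\,\rho_s(Rf).$$

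Then $Nf(s_0)=\sum_s d(s)f(s)$. The operator $R$ is monotone, sublinear and translation equivariant.

Iterating a monotone contraction gives the *comparison principle*: if $h(s)\ge(1-\gamma)f(s)+\gamma\rho_s(h)$ for all $s$, then $h\ge Rf$. The same holds with both inequalities reversed. Since $|T_\mu v-T_\mu v'|(s)\le\gamma\rho_s(|v-v'|)$, it follows that

$$v=T_\mu v+f,\quad v'=T_\mu v'+f'\quad\Longrightarrow\quad|v-v'|\le\frac{R|f-f'|}{1-\gamma}.\tag{4}$$

## 3. Risk-Averse Markov Decision Processes with a Trust-Region Constraint

We refer to the following programs as "Problem TR" and "Dual TR":

$$P^*(\delta)=\min\{J(\pi):K(\pi)\le\delta\},\qquad D^*(\delta)=\sup_{\lambda\ge0}\ \inf_{\pi:K(\pi)<\infty}\big[J(\pi)+\lambda(K(\pi)-\delta)\big].$$

Slater's condition holds for every $\delta>0$, because $K(\mu)=0$. Let $\Gamma(\delta)$ be the supremum of $P^*(\delta)-D^*(\delta)$ over all finite MDPs and all $\mu$.

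**Proposition 1.** *The following statements hold for any convex constraint function $K\ge0$ with $K(\mu)=0$.*

*(a) If $t\in[0,1]$ and $tK(\pi_1)+(1-t)K(\pi_2)\le\delta$, then $D^*(\delta)\le tJ(\pi_1)+(1-t)J(\pi_2)$.*

*(b) Let $\omega$ be non-decreasing, with $\omega(b)/b$ non-increasing. If a convex function $L$ satisfies $|J-L|\le\omega(K)$, then $P^*(\delta)-D^*(\delta)\le3\omega(\delta)$.*

**Proof.** For (a), average the Lagrangian at $\pi_1$ and $\pi_2$.

For (b), let $P_L=\inf\{L:K\le\delta\}$, so that $P_L\ge P^*(\delta)-\omega(\delta)$. Convex duality under Slater's condition [16] gives $\lambda\ge0$ with $L+\lambda(K-\delta)\ge P_L$ wherever $K$ is finite. Also $\omega(K)\le\omega(\delta)(1+K/\delta)$. Hence

$$J+\Big(\lambda+\frac{\omega(\delta)}{\delta}\Big)(K-\delta)\ge P_L-2\omega(\delta).\qquad\square$$

**Theorem 1.** *Fix $\gamma$ and $\varphi$ as in Section 2. For all sufficiently small $\delta>0$:*

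1. *If $\varphi\equiv1$, then $\Gamma(\delta)\asymp\delta$.*
2. *If $\varphi\not\equiv1$ is continuous, then $\Gamma(\delta)\asymp\delta^\theta$.*
3. *If $\varphi$ has a jump and $\theta\ne1/2$, then $\Gamma(\delta)\asymp\delta^{\min(\theta,1/2)}$.*
4. *If $\varphi$ has a jump and $\theta=1/2$, then $\sqrt\delta\lesssim\Gamma(\delta)\lesssim\sqrt{\delta\log(1/\delta)}$.*

*The lower bounds remain valid when $\mu$ is required to have full support.*

The proof occupies Sections 3.1–4.4. The parts specific to $\varphi\equiv1$ are in Appendix A.

### 3.1. Risk Carried by Rarely Visited States

In the next three lemmas, $f$ takes values in $[0,1]$ and the inequalities hold at every state.

**Lemma 1.** *If $\varphi\not\equiv1$, then $Rf\le\theta^{-1}(Nf)^\theta$.*

**Proof.** Put $u=Nf$ and $m=\gamma\mathbb E_su$, so that $0\le m\le u(s)\le1$. By (3), $\gamma\|\varphi\|_p=\gamma^\theta$. Hölder's inequality in (1) gives

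$$\gamma\rho_s(u^\theta)\le\gamma\|\varphi\|_p(\mathbb E_su)^\theta=m^\theta.$$

The derivative of $x^\theta$ is at least $\theta$ on $(0,1]$, so

$$u(s)^\theta-m^\theta\ge\theta(u(s)-m)=\theta(1-\gamma)f(s).$$

The comparison principle therefore applies to $h=u^\theta/\theta$. $\square$

Define $\omega_1(b)=b^{\min(\theta,1/2)}$ if $\theta\ne1/2$, and $\omega_1(b)=\sqrt{b\log(e+1/b)}$ if $\theta=1/2$, with $\omega_1(0)=0$. This function meets the monotonicity conditions of Proposition 1(b).

**Lemma 2.** *If $\varphi\not\equiv1$, then $R\sqrt f\lesssim\omega_1(Nf)$.*

**Proof.** Fix $s$ and let $b=Nf(s)$. If $b=0$, apply Lemma 1 to $\mathbf 1_{\{f>0\}}$. Otherwise, let $n\ge0$ be least with $4^{-n}\le b$. Put $A_j=\{4^{-j-1}<f\le4^{-j}\}$ and $w_j=N\mathbf 1_{A_j}(s)$, so that $\sum_j4^{-j}w_j\le4b$.

We have $\sqrt f\le2^{-n}+\sum_{j<n}2^{-j}\mathbf 1_{A_j}$. Sublinearity and Lemma 1 give

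$$R\sqrt f(s)\le\sqrt b+\theta^{-1}\sum_{0\le j<n}2^{-j}w_j^\theta.$$

The sum is at most $(4b)^\theta\sum_{j<n}2^{j(2\theta-1)}$. This is $O(b^\theta)$ for $\theta<1/2$. For $\theta>1/2$ it is $O(\sqrt b)$, because $2^n\le2/\sqrt b$. For $\theta=1/2$, the Cauchy–Schwarz inequality bounds the original sum by $\sqrt{4nb}$. $\square$

**Lemma 3.** *For every $\varphi$ and $x>0$,*

$$R\mathbf 1_{\{Rf>x\}}\le\min(1,Rf/x),\qquad N\mathbf 1_{\{Nf>x\}}\le\min(1,Nf/x).\tag{5}$$

*If $\varphi\not\equiv1$ and $\theta<\zeta\le1$, then $R\big((Nf)^\zeta\big)\le\frac{\zeta}{\theta(\zeta-\theta)}(Nf)^\theta$.*

**Proof.** Let $h=\min(1,Rf/x)$. Where $Rf>x$, we have $h(s)=1\ge(1-\gamma)+\gamma\rho_s(h)$. Elsewhere, $h(s)=Rf(s)/x\ge\gamma\rho_s(h)$. Comparison proves the first inequality in (5), and the second is its special case $\rho=\mathbb E$.

With $u=Nf$, write $u^\zeta=\int_0^1\zeta x^{\zeta-1}\mathbf 1_{\{u>x\}}dx$, which is a finite non-negative combination of indicators. Sublinearity, Lemma 1 and (5) give

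$$R(u^\zeta)\le\theta^{-1}\int_0^1\zeta x^{\zeta-1}(u/x)^\theta\,dx=\frac{\zeta\,u^\theta}{\theta(\zeta-\theta)}.\qquad\square$$

### 3.2. Surrogate Objective

Fix a policy $\pi$ and put

$$k(s)=\min\{1,\mathrm{KL}(\mu_s\|\pi_s)\},\qquad u=Nk,\qquad\eta=|v^\pi-v^\mu|.$$

Note that $u(s_0)\le K(\pi)$. By Pinsker's inequality, $\mu_s$ and $\pi_s$ are within total variation distance $\sqrt{k(s)}$. So (2) gives $|T_\pi v^\pi-T_\mu v^\pi|\le\Phi\sqrt k$, and (4) gives

$$\eta\lesssim R\sqrt k.\tag{6}$$

For $\varphi\not\equiv1$, Lemma 2 now yields

$$|J(\pi)-J(\mu)|\lesssim\omega_1(K(\pi)).\tag{7}$$

Proposition 1(b), with the constant function $L=J(\mu)$, proves the upper bounds in parts 3 and 4. Continuous functions $\varphi$ admit a better surrogate.

**Proposition 2.** *If $\varphi$ is continuous, there is a convex function $L$ such that, for every $\pi$,*

$$|J(\pi)-L(\pi)|\lesssim R\big(k+\overline{\eta^2}\big)(s_0),\qquad\text{where }\ \overline{\eta^2}(s)=\mathbb E_s(\eta^2).\tag{8}$$

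*If also $\varphi\not\equiv1$, then $|J-L|\lesssim K^\theta$.*

**Proof.** Let $\Lambda$ be the Lipschitz constant of $\varphi$. Fix $s$, and let $\mathbb E_\pi$ and $\mathbb E_\mu$ denote expectations over $(a,s')$. For $v$ with values in $[0,1]$, put

$$F_{\pi,v}(x)=\Pr\nolimits_\pi(X_v>x),\qquad\psi_v(y)=\int_0^y\varphi(F_{\mu,v}(x))\,dx.$$

By Fubini's theorem,

$$\int_0^1\varphi(F_{\mu,v})(F_{\pi,v}-F_{\mu,v})\,dx=(\mathbb E_\pi-\mathbb E_\mu)\psi_v(X_v).$$

Since $|F_{\pi,v}-F_{\mu,v}|\le\sqrt{k(s)}$, Taylor's formula for $G$ in (1) gives

$$\big|T_\pi v(s)-T_\mu v(s)-(\mathbb E_\pi-\mathbb E_\mu)\psi_v(X_v)\big|\le\tfrac\Lambda2k(s).\tag{9}$$

*Definition of the surrogate.* The quantity $\ell^\pi(s)=(\mathbb E_\pi-\mathbb E_\mu)\psi_{v^\mu}(X_{v^\mu})$ is affine in $\pi$. Let $W^\pi$ solve $W^\pi=T_\mu W^\pi+\ell^\pi$, and set $L(\pi)=W^\pi(s_0)$. The operator $T_\mu$ is monotone and convex, so each iterate of $W\mapsto T_\mu W+\ell^\pi$ from zero is convex in $\pi$. The limit $L$ is therefore convex.

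*One-step error.* Let $Y=\psi_{v^\pi}(X_{v^\pi})-\psi_{v^\mu}(X_{v^\mu})$. Each $\psi_v$ is $\Phi$-Lipschitz with values in $[0,\Phi]$, and

$$\|\psi_{v^\pi}-\psi_{v^\mu}\|_\infty\le\Lambda\int_0^1|F_{\mu,v^\pi}-F_{\mu,v^\mu}|\,dx\le\Lambda\,\mathbb E_s\eta.$$

Consequently $|Y|\le\Phi$ and $|Y|\le\Phi\eta(s')+\Lambda\mathbb E_s\eta$. The latter implies $\mathbb E_\mu Y^2\lesssim\overline{\eta^2}(s)$.

Write $\Delta_a=|\sqrt{\pi_s(a)}-\sqrt{\mu_s(a)}|$. The standard Hellinger bound gives $\sum_a\Delta_a^2\le\min\{2,\mathrm{KL}(\mu_s\|\pi_s)\}\le2k(s)$. Moreover, $|\pi_s(a)-\mu_s(a)|\le\Delta_a^2+2\sqrt{\mu_s(a)}\,\Delta_a$. By Cauchy–Schwarz,

$$|(\mathbb E_\pi-\mathbb E_\mu)Y|\le2\Phi k(s)+2\sqrt{2k(s)\,\mathbb E_\mu Y^2}\lesssim k(s)+\overline{\eta^2}(s).$$

Together with (9) at $v=v^\pi$, this shows that $v^\pi=T_\mu v^\pi+\ell^\pi+e$ with $|e|\lesssim k+\overline{\eta^2}$. Now (4) proves (8).

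*Accumulated error.* Suppose $\varphi\not\equiv1$, and fix $\zeta$ with $\theta<\zeta<\min(2\theta,1)$. By (6) and Lemma 2, $\eta^2\lesssim\omega_1(u)^2\lesssim u^\zeta$. Jensen's inequality and $\gamma\mathbb E_su\le u(s)$ then give $\overline{\eta^2}\lesssim u^\zeta$. Lemmas 1 and 3 bound the right side of (8) by $O(u(s_0)^\theta)$. $\square$

Propositions 1(b) and 2 prove the upper bound in part 2.

## 4. Matching Lower Bounds

The constructions use two absorbing states. The safe state $o$ has cost $0$, and the ruin state has cost $1$.

### 4.1. Risk Amplifier

The next lemma shows that the exponent in Lemma 1 is attained for every non-constant $\varphi$.

**Lemma 4.** *Let $\varphi\not\equiv1$ and $w\in(0,1)$. There is a finite acyclic Markov chain with zero costs, rational probabilities and two exits $x$ and $o$, having the following properties.*

*(a) The exit time $\tau$ from the root satisfies $\mathbb E[\gamma^\tau\mathbf 1_{\{\text{exit at }x\}}]\le w$.*

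*(b) If $v(o)=0$ and $v(x)\ge0$, the nested risk at the root is $A\,v(x)$, where $A\gtrsim w^\theta$ depends only on the chain.*

**Proof.** Choose an integer $M\ge1$ with $\gamma^M\le w/2$. Let $\varphi_1\ge\dots\ge\varphi_n$ be the averages of $\varphi$ over $n$ equal subintervals, and put $\kappa=(\frac\gamma n\sum_i\varphi_i^p)^{-1}$. By (3) and Jensen's inequality, $\kappa\ge1$. By bounded convergence, $\kappa\to1$ as $n\to\infty$. Fix $n$ with $\kappa^{M/\theta}\le2$.

Put $z_i=\kappa\varphi_i^{p-1}$ and $B=2\Phi^{p-1}$. Then $B\ge z_1\ge\dots\ge z_n$. Since $(p-1)/\theta=p$,

$$\frac\gamma n\sum_i\varphi_iz_i=1,\qquad\frac\gamma n\sum_iz_i^{1/\theta}=\kappa^{1/\theta-1}.\tag{10}$$

Build a labeled tree whose root has label $y_0=(w/4)^\theta/B$. A node with label $y$ is a leaf if $y>1/B$ or its depth is $M$. Otherwise it has $n$ equally likely children, labeled $yz_1,\dots,yz_n$. All labels lie in $[0,1]$. A leaf with label $y$ moves to $x$ with a probability $q$ satisfying $G(q)=y$, and otherwise to $o$.

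Every node with label $y$ has value $\gamma y\,v(x)$. For leaves, this is (1). At an internal node, induction shows that the children's values are non-increasing in $i$, so $\rho$ gives child $i$ the weight $\varphi_i/n$. The first identity in (10) completes the induction. Hence $A=\gamma y_0$, which proves (b).

Let $y_t$ be the label after $t$ steps, and let $T$ be the depth of the leaf reached. By the second identity in (10), $\gamma^ty_t^{1/\theta}\kappa^{-t(1/\theta-1)}$, stopped at $T$, is a martingale. Thus $\mathbb E[\gamma^Ty_T^{1/\theta}]\le2y_0^{1/\theta}$. Separating the two kinds of leaves,

$$\mathbb E\gamma^T\le\gamma^M+2(By_0)^{1/\theta}\le w,$$

which proves (a).

Finally, round the leaf probabilities down to nearby rationals. This preserves (a). The root value remains proportional to $v(x)$ by positive homogeneity, and $A$ changes arbitrarily little. $\square$

### 4.2. Attaching Decisions

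A *module* is an MDP with entry state $x$ in which every state except $o$ has cost $1$. Each decision state has an action "wait", which leads to ruin. The policy $\mu$ always waits, so $\mathrm{KL}(\mu_s\|\pi_s)=-\log\pi_s(\text{wait})$ at these states.

Call $\sigma=1-v^\pi$ the *saving*. At a state of cost $1$, the inequality $\rho\ge\mathbb E$ gives $\sigma(s)\le\gamma\,\mathbb E_\pi\sigma(s')$. If $\sigma(s')$ equals $y\ge0$ with probability $q$ and is zero otherwise, then

$$\sigma(s)=\gamma\,y\,g(q),\qquad g(q):=1-G(1-q),\qquad1-\Phi(1-q)\le g(q)\le q.\tag{11}$$

Attach the module to the exit $x$ of the amplifier, and add an initial state $s_0$ of cost zero. With total probability $\varepsilon$, it moves directly to specified module states through *side entrances*. Otherwise it moves to the root. By (2),

$$|J(\pi)-\gamma A(1-\sigma(x))|\le\Phi\varepsilon\quad\text{for every }\pi.\tag{12}$$

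A side entrance of probability $\varepsilon'$ adds $(1-\gamma)\gamma\varepsilon'$ to the weight $d$ of its target. The amplifier adds at most $(1-\gamma)\gamma w$ to $d(x)$. Side entrances thus set the price of each decision while barely changing the objective.

### 4.3. A Gap of Order $\delta^\theta$

Let $\varphi\not\equiv1$. Take a module with decision states $x=x_1$ and $x_2$. Besides waiting, $x_1$ can move to $x_2$, and $x_2$ can move to $o$. If these actions have probabilities $q_1$ and $q_2$, then $\sigma(x)=\gamma^2g(q_1)g(q_2)$.

Give each decision state a side entrance of probability $w$. With $d_0=(1-\gamma)\gamma w$, we have $d(x_2)=d_0$ and $d_0\le d(x_1)\le2d_0$. Put $\beta=1/(6\log(2\Phi))$, and choose $w$ so that $\delta=\beta d_0$.

Since $-\log(1-q)\ge q$, every feasible policy has $q_1+q_2\le\beta$. Its saving is at most $\gamma^2\beta^2/4$.

The policy with $q_1=q_2=1-1/(2\Phi)$ has saving at least $\gamma^2/4$, and $K\le3d_0\log(2\Phi)=\delta/(2\beta^2)$. Apply Proposition 1(a) to this policy and $\mu$, with $t=2\beta^2<1$. The average saving is at least $\gamma^2\beta^2/2$. By (12),

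$$P^*(\delta)-D^*(\delta)\ge\tfrac14\gamma^3\beta^2A-4\Phi w\gtrsim\delta^\theta$$

for small $\delta$, because $w\asymp\delta$ and $\theta<1$.

*Full support.* The function $K$ is jointly lower semicontinuous in $(\mu,\pi)$, and $J$ is continuous on the compact policy space. Hence $P^*(\delta)$ is lower semicontinuous in $\mu$. The comparison policy above has full support, so its value of $K$ is continuous in $\mu$. After an arbitrarily small adjustment of $t$, the bound on $D^*$ therefore changes arbitrarily little under a small perturbation of $\mu$. Some $\mu$ of full support retains at least half of the displayed lower bound.

### 4.4. A Gap of Order $\sqrt\delta$ from a Jump

Suppose $\varphi$ has one-sided limits $\varphi_->\varphi_+$ at $t_*\in(0,1)$. Let $s_0$ have cost zero and two actions, leading to ruin and to $o$. If $\pi$ and $\mu$ choose ruin with probabilities $t$ and $t_0$, then

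$$J=\gamma G(t),\qquad K=(1-\gamma)\,\mathrm{kl}(t_0\|t),$$

where $\mathrm{kl}$ is the binary KL divergence. As $t,t_0\to t_*$, it is asymptotic to $(t_0-t)^2/(2t_*(1-t_*))$.

Choose $t_0=t_*+\varepsilon$, with $\varepsilon>0$, so that $K=\delta$ at $t=t_*$. Then $\varepsilon\asymp\sqrt\delta$ and $P^*(\delta)=\gamma G(t_*)$.

For a fixed $\nu\in(0,1)$, take the two values $t<t_0$ with $K=(1\pm\nu)\delta$. They satisfy $t_0-t=\varepsilon\sqrt{1\pm\nu}+o(\varepsilon)$. Proposition 1(a) with equal weights gives

$$P^*(\delta)-D^*(\delta)\ge\frac{\gamma\varepsilon}2\Big[\varphi_-\big(\sqrt{1+\nu}-1\big)-\varphi_+\big(1-\sqrt{1-\nu}\big)+o(1)\Big].$$

The limit of the bracket is $(\varphi_--\varphi_+)\nu/2+O(\nu^2)$, which is positive for a small fixed $\nu$. Here $\mu$ already has full support. Together with Section 4.3, this proves the lower bounds in parts 2–4 of Theorem 1. $\square$

**Corollary 1.** *If $\varphi\not\equiv1$ and $\theta<\zeta\le1$, there is no constant $C$ such that every finite MDP and every $\mu$ admit a convex surrogate with $|J-L|\le CK^\zeta$.*

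**Proof.** Proposition 1(b) would give $\Gamma(\delta)\le3C\delta^\zeta$, contradicting Section 4.3. $\square$

## 5. Other Constraint-Handling Mechanisms

### 5.1. A Computational Lower Bound

An augmented Lagrangian, as used in [7], can close a duality gap if its inner problem is solved globally. The next result limits every method that runs in polynomial time.

**Theorem 2.** *Let $\varphi\not\equiv1$ and let $\gamma$ be rational. There are $c_0,\delta_0>0$ such that, for each fixed rational $\delta\in(0,\delta_0]$, the following task is NP-hard: given a finite MDP and a policy $\mu$ with rational data, compute $P^*(\delta)$ within additive error $c_0\delta^\theta$.*

**Proof.** We use the gap hardness of bounded-degree vertex cover [17]. For some rational $\nu\in(0,1)$, given a graph of maximum degree three and an integer $r\ge1$, it is NP-hard to distinguish these cases:

- **Yes:** some vertex cover has size at most $r$.
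- **No:** every vertex cover has size greater than $(1+3\nu)r$.

Delete isolated vertices. We may assume that there are at most $3r$ edges, since otherwise the Yes case is impossible. There are then at most $6r$ vertices.

*Construction.* The module moves from $x$ to a uniformly random edge state. An edge state can wait or move to either of its vertex states. A vertex state can wait or move to $o$.

Fix an integer $b\ge1$ so large that $b'=b(1+\nu)/(1+2\nu)$ satisfies $(\nu/3)e^{-b'}\ge4\Phi e^{-b}$. Put $\delta_1=\delta/((1+\nu)b)$. Use side entrances to give each vertex state the weight $d=\delta_1/r$. Their total probability is at most $6\delta_1/((1-\gamma)\gamma)$.

Take $w=\nu\delta_1/((1-\gamma)\gamma)$ in Lemma 4, so the edge states have total weight at most $\nu\delta_1$. The amplifier does not depend on the graph, so the construction takes polynomial time.

*Yes case.* Wait with probability $e^{-b}$ at each cover vertex, and always wait at the other vertices. At each edge, wait with probability $e^{-b}$ and otherwise move to a covering endpoint. Then $K\le b\delta_1+b\nu\delta_1=\delta$. By (11),

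$$\sigma(x)=\gamma^3g(1-e^{-b})^2\ge\gamma^3(1-2\Phi e^{-b}).$$

*No case.* Under a feasible policy, at most $\delta r/(b'\delta_1)=(1+2\nu)r$ vertices have divergence above $b'$. They leave more than $\nu r$ edges uncovered. Otherwise, adding an endpoint of each uncovered edge would give a cover of size at most $(1+3\nu)r$.

The uncovered edges form at least a fraction $\nu/3$ of all edges, and each has saving at most $\gamma^2(1-e^{-b'})$. Every edge has saving at most $\gamma^2$. Therefore

$$\sigma(x)\le\gamma^3\big(1-(\nu/3)e^{-b'}\big)\le\gamma^3(1-4\Phi e^{-b}).$$

By (12), the values of $P^*(\delta)$ in the two cases lie on opposite sides of an interval that does not depend on the graph. Its length is $2\Phi\gamma^4e^{-b}A-O(\delta)$, which is at least $3c_0\delta^\theta$ for a suitable $c_0$ and small $\delta$. $\square$

This order of error is attained in two cases. For continuous $\varphi$, the convex program $\min\{L:K\le\delta\}$ has error $O(\delta^\theta)$ by Proposition 2. For $\theta<1/2$, the current value $J(\mu)$ already has error $O(\delta^\theta)$ by (7).

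### 5.2. Risk-Weighted Trust Region

The exponent $\theta$ arises because the objective is evaluated by nested risk and the constraint by expectation. Consider instead

$$K^\rho(\pi)=R\big(s\mapsto\mathrm{KL}(\mu_s\|\pi_s)\big)(s_0).$$

This is the nested risk, under $\mu$, of the divergence treated as a running cost.

Each map $f\mapsto Rf(s)$ is monotone, sublinear and translation equivariant. It is therefore a maximum of expectations over a set of probability vectors. This representation extends $K^\rho$ to infinite divergences and shows that it is convex.

**Theorem 3.** *Replace $K$ by $K^\rho$ in "Problem TR" and "Dual TR". For small $\delta$, the worst-case duality gap is $O(\delta\log(1/\delta))$ if $\varphi$ is continuous, and has order $\sqrt\delta$ if $\varphi$ has a jump.*

**Proof.** Use the notation of Section 3.2 and put $U=Rk$, so that $U(s_0)\le K^\rho(\pi)$. The representation above and Jensen's inequality give $(R\sqrt k)^2\le U$. Hence $\eta^2\lesssim U$ by (6).

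Proposition 1(b) with $L=J(\mu)$ now gives the bound $O(\sqrt\delta)$. If $\varphi$ jumps, the example of Section 4.4 attains this order, because $K^\rho=K$ there.

For continuous $\varphi$, we have $\overline{\eta^2}(s)\lesssim\mathbb E_sU\le\rho_s(U)\le U(s)/\gamma$. By sublinearity and (5),

$$RU\le\int_0^1\min(1,U/x)\,dx=U\big(1+\log(1/U)\big).$$

Thus (8) gives $|J-L|\lesssim K^\rho\log(e+1/K^\rho)$, and Proposition 1(b) applies. $\square$

## 6. Numerical Example

For CVaR with tail mass $\alpha$, a path serves as the amplifier. Take zero-cost states $s_0,\dots,s_n$. For $j<n$, the state $s_j$ moves to $s_{j+1}$ with probability $\alpha$, and otherwise to $o$. At $s_n$, waiting leads to ruin and acting leads to $o$. One may think of a disaster that escalates $n$ times before relief is needed.

Let $\mu$ always wait, and let $\pi$ wait with probability $t$. Then

$$J=\gamma^{n+1}\min(1,t/\alpha),\qquad K=(1-\gamma)(\alpha\gamma)^n\log(1/t).$$

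At the radius $\delta_n=(1-\gamma)(\alpha\gamma)^n\log(1/\alpha)$, feasibility means $t\ge\alpha$, so no feasible policy improves on $\mu$. The choice $t=\alpha^2$ has $K=2\delta_n$. Averaging it with $\mu$ in Proposition 1(a) gives

$$P^*(\delta_n)-D^*(\delta_n)\ge\tfrac12(1-\alpha)\gamma^{n+1}.$$

Table 1 evaluates this bound at the three confidence levels used in [7]. The entire range of $J$ is $[0,1]$.

**Table 1.** Duality gaps in a 13-state MDP with $n=10$ and $\gamma=0.99$.

| Confidence $1-\alpha$ | Exponent $\theta$ | Radius $\delta_{10}$ | Gap at least |
|---|---|---|---|
| 0.6 | 0.0108 | $8.7\times10^{-7}$ | 0.268 |
| 0.8 | 0.0062 | $1.5\times10^{-9}$ | 0.358 |
| 0.99 | 0.0022 | $4.2\times10^{-22}$ | 0.443 |

The only decision is reached by a unique history, so these gaps persist for history-dependent policies.

## 7. Discussion

Expanding (3) at $p=1$ shows that, for fixed $\varphi\not\equiv1$,

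$$\theta\sim\frac{1-\gamma}{\int_0^1\varphi\log\varphi}\qquad\text{as }\gamma\to1.$$

The exponent is thus asymptotically the reciprocal of the effective horizon times the relative entropy of the risk-aversion function. At long horizons, shrinking the usual trust region reduces the worst-case gap extremely slowly. Corollary 1 shows that no choice of convex surrogate restores the linear error bound of the risk-neutral theory. Theorem 3 shows that, for continuous $\varphi$, changing the state weights restores it up to a logarithm.

These are worst-case statements. The extremal MDP depends on $\delta$, and the constants are not uniform in $\gamma$ or $\varphi$. The constructions with side entrances also use stationarity, which is the policy class of TRPO.

## 8. Conclusions

Strong duality does not extend to the trust-region constraint proposed for study in [7]. For finite MDPs, stationary policies and non-constant piecewise Lipschitz risk-aversion functions, the exponent of the worst-case gap is determined by the root of $\gamma\int\varphi^p=1$ and by whether $\varphi$ jumps.

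Two logarithmic factors remain unresolved. We have not closed the factor $\sqrt{\log(1/\delta)}$ in part 4 of Theorem 1, and we do not know whether the logarithm in Theorem 3 is necessary.

## Appendix A

### Expectation-Based Objective

We prove part 1 of Theorem 1. Here $\varphi\equiv1$ and $R=N$.

*Upper bound.* Let $\Pi$ be the transition matrix of $\mu$. By (6), Cauchy–Schwarz and Jensen's inequality,

$$\eta^2\lesssim\Big(\sum_{j\ge0}\gamma^j\Pi^j\sqrt k\Big)^2\le\Big(\sum_{j\ge0}\gamma^{j/2}\Big)\sum_{j\ge0}\gamma^{3j/2}\Pi^jk.$$

Therefore

$$N\overline{\eta^2}\lesssim\sum_{t,j\ge0}\gamma^{t+j}\gamma^{j/2}\,\Pi^{t+j+1}k\lesssim Nk.$$

Now (8) gives $|J-L|\lesssim K$, and Proposition 1(b) gives $\Gamma(\delta)\lesssim\delta$.

*Lower bound.* Use the module of Section 4.3 without an amplifier. The zero-cost state $s_0$ moves to $x_1$ with probability $\varepsilon$, to $x_2$ with probability $\xi\varepsilon$, and otherwise to ruin. Write $q_1=1-e^{-\xi y}$ and $q_2=1-e^{-b}$. Then

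$$K=(1-\gamma)\gamma\varepsilon\xi\,(y+b),\qquad J=\gamma-\gamma^2\varepsilon\xi\,H(y,b),$$

where

$$H(y,b)=(1-e^{-b})\Big(1+\gamma\,\frac{1-e^{-\xi y}}{\xi}\Big)\le(1-e^{-b})(1+\gamma y).$$

The inequality becomes an equality in the limit $\xi\to0$.

Choose $B_0$ with $(1-e^{-2/\gamma})(1+\gamma B_0)\le\gamma B_0-1$. Considering $b\le2/\gamma$ and $b\ge2/\gamma$ separately shows that $H\le\gamma B_0-1$ whenever $y+b\le B_0$.

Along $b=\sqrt y\to\infty$, the ratio $(1-e^{-b})(1+\gamma y)/(y+b)$ tends to $\gamma$. We can therefore fix $y_1,b_1>0$, and then $\xi\in(0,1)$, depending only on $\gamma$, such that

$$t:=\frac{B_0}{y_1+b_1}\le1,\qquad t\,H(y_1,b_1)\ge\gamma B_0-\tfrac12.$$

For small $\delta$, choose $\varepsilon$ by $\delta=(1-\gamma)\gamma\varepsilon\xi B_0$. Proposition 1(a), applied to this policy and $\mu$, gives

$$P^*(\delta)-D^*(\delta)\ge\frac{\gamma^2\varepsilon\xi}2=\frac{\gamma\,\delta}{2(1-\gamma)B_0}.$$

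The full-support argument of Section 4.3 applies unchanged. $\square$
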